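# An Approximation Scheme for Consensus Clustering under the Variation of Information and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variation of information (VI) is a standard criterion for summarizing many clusterings by a single one. The complexity of minimizing it has been open, and the only known guarantee was the factor 2 achieved by the best input. This article gives an approximation scheme that runs in almost linear time when the inputs have a bounded number of clusters. No bound is imposed on the output. Exact minimization is NP-hard already for inputs with two clusters. For unrestricted inputs, we show that the problem is APX-hard and give a polynomial-time 1.96-approximation.

## 1 Introduction

Many clustering procedures produce a collection of partitions of the same data, for example by restarts, by resampling, or by sampling from the posterior of a mixture model. A common summary is a *median partition*, which minimizes the average distance to the members of the collection. How hard it is to find one depends on the distance.

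*Pair Counting.* The problem is well studied for the Mirkin distance, or Binder loss, which counts the pairs of points on which two partitions disagree. It is NP-hard (Křivánek and Morávek, 1986) and APX-hard (Bonizzoni et al., 2008). It has a 4/3-approximation (Ailon et al., 2008), and an approximation scheme when the number of output clusters is fixed (Coleman and Wirth, 2010). These results use the fact that the objective is a sum over pairs.

*Variation of Information.* The VI of Meilă (2007) is not such a sum. Since the work of Wade and Ghahramani (2018), its median has been a standard point estimate in Bayesian cluster analysis. It is computed by greedy or stochastic search without a guarantee (Rastelli and Friel, 2018; Dahl et al., 2022). The survey of Vega-Pons and Ruiz-Shulcloper (2011) already noted the lack of theory beyond the Mirkin distance, and intractability is still inferred from the size of the search space (Chaumeny et al., 2022, Section 2.5). To our knowledge, there is neither a hardness proof nor an approximation factor below 2 that holds for all sample sizes.

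*Contribution.* This article settles both questions, for inputs with few clusters and for arbitrary inputs. For $n$ partitions of $m$ points, the results are as follows.

| Inputs | Algorithm | Hardness |
|---|---|---|
| At most $k$ clusters each | Factor $1+\varepsilon$ in time $2^{\tilde O(k^3/\varepsilon^4)}\,n\,m^{1+o(1)}$ | NP-hard for $k=2$ |
| Unrestricted | Factor $1.96$ in polynomial time | APX-hard for a fixed $n$ |

The factors are relative to the best of all partitions, with any number of clusters.

*Structure of the Paper.* Section 2 reviews related work and Section 3 fixes the notation. Section 4 treats inputs with few clusters, Section 5 treats arbitrary inputs, and Section 6 concludes. The appendix contains all proofs.

## 2 Background and Related Work

### 2.1 The Median Partition Approach

Because VI is a metric, the best of $n$ inputs is within a factor $2-2/n$ of a median. This is tight: take a partition into $n$ pairs, and let the $i$-th input split the $i$-th pair.

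Up to an additive constant, the average VI is a deterministic information bottleneck objective (Strouse and Schwab, 2017). Cicalese et al. (2019) study the related task of minimizing one conditional entropy with a prescribed number of clusters. VI adds the reverse conditional entropy and leaves the number of clusters free, so their bounds do not apply directly.

### 2.2 Context of the Techniques

Our scheme reads a consensus partition as a point-by-point vote of inputs that have been aligned with it. This device was used to recover a ground truth by Topchy et al. (2004) and, for the Euclidean mean partition, by Jain (2016). Drawing a small sample and guessing its relation to an optimum is the method of Arora et al. (1999) and Giotis and Guruswami (2006). The additional difficulty for VI is that single votes are unbounded, while the optimum can be close to zero.

The 1.96-approximation uses rounding with shared randomness (Kleinberg and Tardos, 2002; Buchbinder et al., 2013). The entropy saved by such rounding is the subject of the strong functional representation lemma of Li and El Gamal (2018). That lemma has an additive error, so we prove a bound that remains useful at small entropies. Our APX-hardness proof leads to a packing problem similar to the minimum entropy orientations of Cardinal et al. (2008).

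## 3 Fréchet Functions under the Variation of Information

This section defines the objective and expresses it as a sum of losses of single points.

### 3.1 Partitions and their Entropies

Let $X$ be uniformly distributed on a set of $m$ data points. We identify a partition $C$ with the random variable $C(X)$, the cluster containing $X$. Entropy $H$ and mutual information $I$ use natural logarithms. The variation of information is
$$\mathrm{VI}(C,Z)=H(C\mid Z)+H(Z\mid C).$$
The meet $C\wedge Z$ consists of the nonempty intersections of clusters of $C$ and $Z$.

### 3.2 Fréchet Functions

The input is a *sample* $(Z_1,\dots,Z_n)$ of arbitrary partitions, with repetitions allowed. Its Fréchet function and optimal value are
$$F(C)=\frac1n\sum_{i=1}^n \mathrm{VI}(C,Z_i),\qquad F^*=\min_C F(C).$$
A minimizer is a *median*. Put $g(u)=u\log u$, with $g(0)=0$. Up to a constant independent of $C$, the value $mF(C)$ equals
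$$\Phi(C)=\sum_{S\in C}\varphi(S),\qquad \varphi(S)=g(|S|)-\frac2n\sum_{i=1}^n\sum_{z\in Z_i}g(|S\cap z|). \tag{1}$$
If $\bar H_S$ is the average entropy of the sample partitions restricted to $S$, then
$$\varphi(S)=2|S|\bar H_S-g(|S|). \tag{2}$$

Distinct partitions have distance at least $(\log2)/m$. Hence either all inputs coincide or $F^*\ge(\log2)/(nm)$. Inverse-polynomial numerical accuracy therefore suffices for our algorithms. Running times count arithmetic operations.

### 3.3 Alignments

An *alignment* of the sample with labels $1,\dots,K$ consists of conditional distributions $q_i(z\mid c)$ and $r_i(c\mid z)$, where $z\in Z_i$ and $c$ is a label. Its losses are
$$\ell_i(z,c)=-\log q_i(z\mid c)-\log r_i(c\mid z).$$
The *natural alignment* of a partition $C$ uses its clusters as labels and sets
$$q_i(z\mid c)=\frac{|z\cap c|}{|c|},\qquad r_i(c\mid z)=\frac{|z\cap c|}{|z|}.$$
Its losses lie in $[0,2\log m]\cup\{\infty\}$. The following is the usual variational description of conditional entropy.

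**Lemma 1.** *For every labeling $C$ of the points and every alignment,*
$$F(C)\le\frac1{nm}\sum_{i=1}^n\sum_x \ell_i\big(Z_i(x),C(x)\big),$$
*with equality for the natural alignment of $C$. Moreover, some median keeps together any two points that no sample partition separates.*

## 4 Samples with Few Clusters

### 4.1 The General Setting

Suppose that every sample partition has at most $k$ clusters, where $k\ge2$. A median can have more than $k$ clusters, but a bounded number suffices for an approximate median.

**Lemma 2.** *For $0<\varepsilon\le1$, some partition $C$ with at most*
$$K=k+1+\left\lceil k^2\log\frac{3\log k}{\varepsilon}\right\rceil$$
*clusters satisfies $F(C)\le(1+\varepsilon)F^*$.*

### 4.2 Votes

A *jury* consists of $t$ indices $i_1,\dots,i_t$ drawn independently and uniformly from $\{1,\dots,n\}$. Assume that $\varepsilon t$ is an integer. The *trimmed mean* of $t$ numbers is the sum of the $(1-\varepsilon)t$ smallest, divided by $t$.

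A *score table* assigns a value $a_s(z,c)\in[0,\infty]$ to every juror $s$, cluster $z\in Z_{i_s}$ and label $c$. The *verdict* gives each point $x$ the label $c$ that minimizes the trimmed mean of
$$a_1\big(Z_{i_1}(x),c\big),\ \dots,\ a_t\big(Z_{i_t}(x),c\big).$$
Ties go to the first label.

The next result shows that a small jury can nearly match any partition. It makes no assumption on the sample.

**Theorem 1.** *Let $C$ be a partition with at most $K$ clusters, and let $\ell_i$ be the losses of its natural alignment. Let $0<\varepsilon\le1/10$ and $t\ge1+2\varepsilon^{-4}\log(2K/\varepsilon)$. Let $\hat C$ be the verdict whose scores are the losses $\ell_{i_s}(z,c)$ rounded down to multiples of $\varepsilon$, with infinite values unchanged. Then*
$$\mathbb E\,F(\hat C)\le\Big(1+\varepsilon\big(34+24\log(2/\varepsilon)\big)\Big)F(C).$$

### 4.3 The Approximation Scheme

The scores in Theorem 1 depend on the unknown partition $C$. However, there are few enough score tables to try them all.

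**Theorem 2.** *There is a randomized algorithm that, given $0<\varepsilon\le1$ and a sample of partitions with at most $k$ clusters each, returns a partition $C$ with*
$$\mathbb E\,F(C)\le(1+\varepsilon)F^*$$
*in time $2^{\tilde O(k^3/\varepsilon^4)}\,n\,m^{1+o(1)}$. Here $\tilde O$ hides powers of $\log(k/\varepsilon)$. For fixed $k$ and $\varepsilon$, the same factor is achieved deterministically in polynomial time.*

For fixed $\varepsilon$, the running time is quasi-polynomial even when $k=O(\log m)$. This is the order of the number of clusters in posterior draws from a Dirichlet process location mixture fitted to a finite mixture (Ascolani, 2026).

The error $\varepsilon$ cannot be removed, even in the first nontrivial case.

**Theorem 3.** *Computing a median is NP-hard for samples in which every partition has two clusters. Unless $\mathrm P=\mathrm{NP}$, this case has no fully polynomial approximation scheme.*

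## 5 Samples with Many Clusters

This section drops the bound on the number of clusters. Arbitrarily good approximation then becomes NP-hard, but the factor 2 can still be improved.

### 5.1 Hardness of Approximation

**Theorem 4.** *There is an $\varepsilon_0>0$ such that finding a partition $C$ with $F(C)\le(1+\varepsilon_0)F^*$ is NP-hard. This holds for $n=420$ and input clusters of at most $360$ points.*

### 5.2 Three Kinds of Candidates

Our algorithm returns the best of the following partitions:

1. Every sample partition.
2. The meet of every two sample partitions.
3. One partition for every ordered triple $(A,B_1,B_2)$ of sample partitions, with repetitions allowed.

To construct a candidate of the third kind, put $W=B_1\wedge B_2$. Consider random labels $Y$ with conditional distributions $p(c\mid x)$, where $c$ ranges over the clusters of $A$. Solve
$$\text{minimize}\quad \frac1n\sum_{i=1}^n I(Y;X\mid Z_i)\quad\text{subject to}\quad \operatorname{law}(Y,W)=\operatorname{law}(A,W). \tag{3}$$
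Thus the labels of $A$ may be redistributed inside each cluster of $W$. The constraints are linear and rational, and mutual information is convex in $p$. So (3) can be solved to inverse-polynomial accuracy in polynomial time.

Next draw an independent standard Gumbel variable $G_c$ for every label. The same variables are used for all points. The candidate is
$$C_G(x)=\arg\max_c\ \big(\log p(c\mid x)+G_c\big). \tag{4}$$

### 5.3 A Factor below Two

**Theorem 5.** *For every sample, this polynomial-time algorithm returns a partition $C$ with*
$$\mathbb E\,F(C)\le\min\Big\{1.96\,F^*,\ \ \tfrac{16}{9}F^*+\tfrac12\big(1+\log(2+F^*)\big)\Big\}.$$

The three kinds of candidates complement each other. If single inputs cost nearly $2F^*$, then two inputs leave little uncertainty about a median. If meets are also expensive, then two inputs leave much uncertainty about a third. That uncertainty is largely unrelated to the median. Program (3) turns it into randomness of the label $Y$, and the rounding (4) removes part of its cost.

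## 6 Conclusion

Finding a VI median is NP-hard as soon as the inputs have two clusters. It has an efficient approximation scheme for every fixed number of input clusters. Without that restriction it is APX-hard, and it can be approximated within 1.96. We have not determined the best possible constant for unrestricted inputs. The dependence of the scheme on $k$ and $\varepsilon$ is also too large for practical use.

## Appendix

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** A conditional entropy is at most the corresponding cross-entropy, with equality for the true conditional distribution. Apply this to $H(Z_i\mid C)$ and $H(C\mid Z_i)$.

Now take the natural alignment of a median, and give every point the first label of least average loss. By the inequality, the result is again a median. Points that no input separates have the same losses and receive the same label. ∎

**Proof of Lemma 2.** Suppose that clusters with union $U$ and relative sizes $p=(p_1,p_2,\dots)$ are merged. By (2) and $0\le\bar H_S\le\log k$, the change in $\Phi$ is at most
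$$|U|\big(2\log k-H(p)\big). \tag{5}$$
In a median, every such family therefore has $H(p)\le2\log k$, and hence $\max_jp_j\ge k^{-2}$.

Order the clusters of a median by decreasing size. Let $R_j$ be the number of points in the $j$-th and later clusters. The preceding observation gives $R_{j+1}\le(1-k^{-2})R_j$.

Fix an input $Z_i$ and use the natural alignment of the median. At most $k$ median clusters hold a strict majority in some cluster of $Z_i$. Every point outside them has loss at least $\log 2$. Thus $mF^*\ge R_{k+1}\log2$.

Merge the $K$-th and all later clusters, if there are any. By (5), this increases $mF$ by at most
$$2(\log k)\,e^{-(K-k-1)/k^2}R_{k+1}\le\tfrac23\,\varepsilon R_{k+1}\le\varepsilon\, mF^*. \qquad ∎$$

### B Proof of Theorem 1

Part 1 constructs an alignment for the verdict. Parts 2–5 bound the loss of a single point, and Part 6 averages these bounds.

**1.** Let $q_i,r_i$ be the natural alignment of $C$. Define stochastic matrices on the labels by
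$$P(c'\mid c)=\frac1t\sum_{s=1}^t\sum_{z\in Z_{i_s}}q_{i_s}(z\mid c)\,r_{i_s}(c'\mid z),\qquad P_\varepsilon=(1-\varepsilon)\,\mathrm{Id}+\varepsilon P.$$
Then
$$q_i'(z\mid c)=\sum_{c'}P_\varepsilon(c'\mid c)\,q_i(z\mid c'),\qquad r_i'(c\mid z)=\sum_{c'}r_i(c'\mid z)\,P_\varepsilon(c\mid c')$$
is an alignment. Denote its losses by $\ell_i'$.

Fix a point $x$. Write $y_c(i)=\ell_i(Z_i(x),c)$ and $y'_c(i)=\ell'_i(Z_i(x),c)$. Keeping one term in each of the two sums gives, for all labels $c,c'$,
$$y'_c(i)\le y_{c'}(i)-\log P_\varepsilon(c'\mid c)-\log P_\varepsilon(c\mid c'). \tag{6}$$

Let $c_*=C(x)$ and $y_*=y_{c_*}$, which is finite. Write $\mathbb E_i$ for the average over all $n$ inputs, and put
$$\mu=\mathbb E_i\,y_*(i),\qquad \hat\mu=\frac1t\sum_s y_*(i_s).$$
Let $T_c$ be the trimmed mean of the values $y_c(i_s)$. Rounding changes a trimmed mean by at most $\varepsilon$. Hence the label $c=\hat C(x)$ satisfies
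$$T_c\le T_{c_*}+\varepsilon\le\hat\mu+\varepsilon. \tag{7}$$

**2.** Suppose that $\hat C(x)=c_*$. The inequality of arithmetic and geometric means gives
$$P(c_*\mid c_*)\ge\frac1t\sum_s e^{-y_*(i_s)}\ge e^{-\hat\mu},\qquad P_\varepsilon(c_*\mid c_*)\ge P(c_*\mid c_*)^{\varepsilon}.$$
By (6), $\mathbb E_i\,y'_{c_*}(i)\le\mu+2\varepsilon\hat\mu$.

**3.** Suppose that $\hat C(x)=c\ne c_*$. Let $J$ be the set of jurors retained in both $T_c$ and $T_{c_*}$. Then $|J|\ge t/2$. Since $r_i(c\mid z)\,r_i(c_*\mid z)\le1/4$, we always have $y_c+y_*\ge\log4$. Together with (7), this yields
$$\log4\le\frac1{|J|}\sum_{s\in J}\big(y_c(i_s)+y_*(i_s)\big)\le4\hat\mu+2\varepsilon.$$
In particular, $\hat\mu\ge1/4$.

In the definition of $P$, keep only the terms with $s\in J$ and $z=Z_{i_s}(x)$. The inequality of means gives
$$P(c_*\mid c)\,P(c\mid c_*)\ge\tfrac14e^{-4\hat\mu-2\varepsilon}.$$
Put $L=8\log(2/\varepsilon)+5$. Inequality (6), first with $c'=c_*$ and then with $c'=c$, shows that for every input $i$,
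$$y'_c(i)\le y_*(i)+2\log(2/\varepsilon)+4\hat\mu+2\varepsilon\le y_*(i)+L\hat\mu, \tag{8}$$
$$y'_c(i)\le y_c(i)-2\log(1-\varepsilon)\le y_c(i)+3\varepsilon. \tag{9}$$

**4.** Put $\delta=\varepsilon^2$. Call the jury *representative* for $x$ if, for every label $c$, the distribution function of $y_c$ on the jury is uniformly within $\delta$ of that on the whole sample. Let $\mathcal B$ be the event that this fails.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $j$ independent draws has uniform error above $u$ with probability at most $2e^{-2ju^2}$. Since $1/t\le\delta/2$, the event $\mathcal B$ forces an error above $\delta/2$ on jurors $2,\dots,t$ for some label. That event is independent of $i_1$ and has probability at most $2Ke^{-(t-1)\delta^2/2}\le\varepsilon$. By symmetry of the jurors,
$$\mathbb E[\hat\mu\,\mathbf 1_{\mathcal B}]=\mathbb E[y_*(i_1)\,\mathbf 1_{\mathcal B}]\le\varepsilon\mu. \tag{10}$$

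**5.** Suppose that the jury is representative and $\hat C(x)=c\ne c_*$. Let $Q_c$ and $Q_*$ be the quantile functions of $y_c$ and $y_*$ on the whole sample. A trimmed mean is the integral of the jury's quantile function over $(0,1-\varepsilon)$. For each label, the sample quantile at level $u$ is at most the jury quantile at level $u+\delta$, and conversely. Therefore (7) implies
$$\int_0^{1-\varepsilon-\delta}Q_c\ \le\ T_c\ \le\ \varepsilon+\int_0^{1-\varepsilon+\delta}Q_*.$$

Apply (9) to the fraction $1-\varepsilon-\delta$ of inputs with smallest $y_c$, splitting the weight of one input if necessary. Apply (8) to the rest. This gives
$$
\begin{aligned}
\mathbb E_i\,y'_c(i)&\le\int_0^{1-\varepsilon-\delta}Q_c+3\varepsilon+\int_{1-\varepsilon-\delta}^1Q_*+2\varepsilon L\hat\mu\\
&\le\mu+\int_{1-\varepsilon-\delta}^{1-\varepsilon+\delta}Q_*+4\varepsilon+2\varepsilon L\hat\mu .
\end{aligned}
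$$
Since $Q_*(u)\le\mu/(1-u)$, the last integral is at most $2\delta\mu/(\varepsilon-\delta)\le3\varepsilon\mu$. By Part 3, $4\varepsilon\le16\varepsilon\hat\mu$.

**6.** Parts 2 and 5, together with (8) on $\mathcal B$, show that in every case
$$\mathbb E_i\,y'_{\hat C(x)}(i)\le(1+3\varepsilon)\mu+(16+2L)\varepsilon\hat\mu+L\hat\mu\,\mathbf 1_{\mathcal B}.$$
By $\mathbb E\hat\mu=\mu$ and (10), the expectation over the jury is at most $(1+(19+3L)\varepsilon)\mu$. The average of $\mu$ over $x$ is $F(C)$. The alignment $q',r'$ does not depend on $x$, so Lemma 1 proves the assertion. ∎

### C Proof of Theorem 2

Choose $\eta\le1/10$ of order $\varepsilon/\log(2/\varepsilon)$ such that $1/\eta$ is an integer and
$$(1+\eta)\Big(1+\eta\big(34+24\log(2/\eta)\big)\Big)\le1+\varepsilon/2.$$
Take $K$ from Lemma 2 and the least admissible $t$ from Theorem 1, both with parameter $\eta$.

Draw a jury. Enumerate all score tables whose entries are either $\infty$ or multiples of $\eta$ in $[0,2\log m]$, and return the best verdict. One of these tables is the table of Theorem 1 for the partition of Lemma 2. This proves the approximation factor, with $\varepsilon/2$ left for numerical error.

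A table has at most $d=tkK=\tilde O(k^3/\varepsilon^4)$ entries, so there are at most $(2+2\eta^{-1}\log m)^d$ tables. Since $(\log m)^d\le(2d)!\,e^{\sqrt{\log m}}$, this is $2^{\tilde O(k^3/\varepsilon^4)}m^{o(1)}$. Each verdict is computed and evaluated in time $\operatorname{poly}(d)\,nm$. Trying all $n^t$ juries gives the deterministic version. ∎

### D Proof of Theorem 3

We reduce from the three-terminal cut problem. Given a simple graph $(V,E)$ with terminals $v_1,v_2,v_3$, it asks for a labeling $\lambda:V\to\{1,2,3\}$ with $\lambda(v_c)=c$ that minimizes the number $\operatorname{cut}(\lambda)$ of edges with differently labeled ends. Computing the minimum is NP-hard (Dahlhaus et al., 1994). We may assume that $N=|V|$ is large and $E\ne\emptyset$.

**1.** Every data point carries a word of six bits. Put
$$w_1=110000,\qquad w_2=001100,\qquad w_3=000011.$$
Let $D=N^6$, and let $R$ be an integer constant chosen in Part 2.

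Group $c$ consists of a *core* of $RD$ points with word $w_c$ and six *satellites* of $D$ points each. The $j$-th satellite carries $w_c$ with bit $j$ flipped. The vertices of the graph are further data points. Terminal $v_c$ carries $w_c$, and every other vertex carries $000000$.

For each of the six bits, the sample contains $2|E|$ copies of the partition by that bit. For each edge $uv$, it contains the partition into $\{u,v\}$ and its complement. Thus $n=13|E|$, and every input has two clusters.

**2.** First omit the vertices, and consider the finitely many partitions that split no core and no satellite. Their values of $F$ do not depend on $D$. As $R\to\infty$, the value $13F$ converges to

- $8\log2+\log3<6.7$ if the cores lie in three clusters,
- $10\log2+\log3>8$ if they lie in two clusters,
- $12\log3-8\log2>7.6$ if they lie in one cluster.

For large $R$, an optimal partition therefore separates the cores.

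For such a partition, expand (1) with $D=1$. Apart from $-3g(R)+O(1)$, a satellite placed with a core contributes $(2f-1)\log R$, where $f$ is the fraction of inputs separating the two. A satellite placed with no core contributes zero. We have $f=2/13$ for its own core and $f\ge6/13$ for the others.

Hence we can fix $R$ so that the partition into the three groups is the unique optimum. For general $D$, every other partition under consideration has a value of $\Phi$ larger by $\Omega(D)$.

**3.** Restore the vertices. By Lemma 1, some median splits no core and no satellite. Adding the vertices to a partition changes $\Phi$ by $O(N\log m)=o(D)$. This median therefore has the three groups in three separate clusters.

Suppose it has a further cluster $S\subseteq V$. Merge $S$ with the cluster containing group 1. In each bit partition, both sides contain at least $D$ points of that group. Using (1) and $\varphi(S)\ge-|S|\log N$, the change in $\Phi$ is at most
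$$|S|\Big(1+\log m+\log N-\tfrac{24}{13}\log D\Big)<0.$$
This is a contradiction. So the median is described by a labeling $\lambda:V\to\{1,2,3\}$.

**4.** Every group has $(R+6)D$ points, and every bit splits it into parts of sizes $(R+5)D$ and $D$. Apply
$$g(u+s)=g(u)+s(1+\log u)+O(s^2/u)$$
to all terms of (1) that involve points of a group. For every labeling $\lambda$, we obtain
$$\Phi=\text{const}+\frac{4\log(R+5)}{13}\sum_{v\in V}d_v\big(\lambda(v)\big)+\frac{4\log2}{n}\operatorname{cut}(\lambda)+O(N^{-4}),$$
where $d_v(c)$ is the Hamming distance between the word of $v$ and $w_c$.

For a nonterminal, $d_v(c)=2$ for all $c$. For a terminal, it is $0$ at the correct label and $4$ otherwise. A misplaced terminal thus costs more than $2$, while the cut term is at most $(4\log2)/13$. Consequently,
$$mF^*=a+\frac{4\log2}{n}\min_\lambda\operatorname{cut}(\lambda)+O(N^{-4}),$$
where the minimum is over labelings that respect the terminals. The number $a$ can be computed to the same accuracy from any one such labeling.

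Since $n=O(N^2)$, an inverse-polynomial additive approximation of $F^*$ determines the minimum cut. The partition with one cluster shows that $F^*\le\log2$, so an inverse-polynomial relative error also suffices. ∎

### E Proof of Theorem 4

Maximum independent set in cubic graphs is APX-complete (Alimonti and Kann, 2000). Take a simple cubic graph with $N$ vertices and independence number $\alpha\ge N/4$.

**1.** Replace every edge by a path with 120 interior vertices, numbered from one end. The data points are the edges of the resulting graph. The *star* $T_v$ is the set of edges at vertex $v$.

Consider three classes of vertices: the original ones, the odd interior ones and the even interior ones. The stars within a class are disjoint, and we complete them to a partition by singletons. The sample contains 100 copies of each of these three partitions.

For $j=1,\dots,120$, the sample also contains the partition $P_j$ obtained by cutting every path at its $j$-th interior vertex. A cluster of $P_j$ consists of the three path segments at one original vertex. Thus $n=420$, and all clusters have at most 360 points.

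**2.** Call $\pi(S)=-21\varphi(S)$ the *profit* of $S$. By (1),
$$\pi(S)=10\sum_v g(|S\cap T_v|)-9g(|S|)-\frac1{10}\sum_{j=1}^{120}\Big(g(|S|)-\sum_{z\in P_j}g(|S\cap z|)\Big).$$
The terms of the last sum are nonnegative. A subset $S$ of the star of an original vertex has profit $g(|S|)$. The star of an interior vertex has profit $\tau=0.9\,g(2)$. Singletons have profit zero.

We claim that a set $S$ contained in no star has profit at most zero. Put $s=|S|$ and $\Sigma=\sum_vg(|S\cap T_v|)$. It suffices to show that $\Sigma\le0.9\,g(s)$.

- If $s=2$, then $\Sigma=0$.
- If $s=3$, then $\Sigma\le2g(2)<0.9\,g(3)$.
- If $4\le s\le11$, then $S$ is a forest. From $g(d)\le(d-1)g(3)/2$ for $d=1,2,3$, we get $\Sigma\le(s-1)g(3)/2$. The claim follows because $1.5\,g(3)<0.9\,g(4)$ and $g(s)/(s-1)$ is increasing.
- If $s\ge12$, then $\Sigma\le2s\log3<0.9\,g(s)$.

All such clusters can therefore be replaced by singletons without loss.

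**3.** Now every original vertex $v$ claims some number $d_v$ of its edges and earns $g(d_v)$. Each path has 121 edges. It has room for 59 disjoint interior stars if both end edges are claimed, and for 60 otherwise.

Changing $d_v=1$ to $0$ loses nothing. Changing $d_v=2$ to $3$ gains $g(3)-g(2)>\tau$ and loses at most $\tau$. We may thus assume that every $d_v$ is $0$ or $3$.

Let $B=\{v:d_v=0\}$, and let $e(B)$ be the number of original edges inside $B$. The total profit is a constant plus
$$\theta|B|-\tau\, e(B),\qquad \theta=3\tau-g(3)\approx0.447 .$$
Since $0<\theta<\tau$, removing an end of an edge inside $B$ increases the profit. Hence the maximum of this expression is $\theta\alpha$.

**4.** The steps above turn any partition $C$, in polynomial time, into an independent set of size at least
$$\alpha-21m\big(F(C)-F^*\big)/\theta.$$
The partition into singletons shows that $F^*\le\log360$. Also $m=O(N)=O(\alpha)$. A $(1+\varepsilon)$-approximate median therefore yields an independent set of size at least $(1-O(\varepsilon))\alpha$. ∎

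### F Proof of Theorem 5

#### F.1 Rounding with Shared Randomness

Let $\gamma$ be Euler's constant and $\zeta$ the Riemann zeta function. For $|\beta|<1$, the logarithmic moment generating function of a centered standard Gumbel variable is
$$\Lambda(\beta)=\log\Gamma(1-\beta)-\gamma\beta=\sum_{j\ge2}\frac{\zeta(j)}{j}\beta^j.$$

**Lemma 3.** *Let $X$ have any distribution on the data points, independent of $G=(G_c)$, and let $Y=C_G(X)$ be defined by (4). Then $Y$ has conditional distribution $p(\cdot\mid X)$ given $X$. For $0<\beta<1$,*
$$I(Y;G)\ge\beta H(Y\mid X)-\Lambda(\beta)\min\Big\{1,\frac{H(Y)}{\log4}\Big\}.$$

*Proof.* Given $X$, the maximizer in (4) has distribution $p(\cdot\mid X)$ and the maximum is a standard Gumbel variable. This is the Gumbel-max identity. For the centered variables $\xi_c=G_c-\gamma$, it gives $\mathbb E\,\xi_Y=H(Y\mid X)$.

Let $\rho_c=\mathbb P(Y=c)$ and $U_y=\beta\big(\xi_y-\sum_c\rho_c\xi_c\big)$. Then $\mathbb E\,U_Y=\beta H(Y\mid X)$. The series for $\Lambda$ shows that $\Lambda(u\beta)\le u^2\Lambda(\beta)$ for $|u|\le1$. By independence of the $\xi_c$,
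$$\log\mathbb E\,e^{U_y}\le\Lambda(\beta)\Big((1-\rho_y)^2+\sum_{c\ne y}\rho_c^2\Big).$$
The variational formula for relative entropy bounds the divergence of $\operatorname{law}(G\mid Y=y)$ from $\operatorname{law}(G)$ below by $\mathbb E[U_y\mid Y=y]-\log\mathbb E\,e^{U_y}$. Averaging over $y$ gives
$$I(Y;G)\ge\beta H(Y\mid X)-\Lambda(\beta)\Big(1-\sum_c\rho_c^2\Big).$$

It remains to use $H(Y)\ge(\log4)(1-\sum_c\rho_c^2)$ (Harremoës and Topsøe, 2001). This follows from the binary bound $H(u,1-u)\ge4(\log2)\,u(1-u)$ by merging labels one at a time. Merging masses $u$ and $v$ lowers the entropy by at least $4(\log2)\,uv$ and lowers $1-\sum_c\rho_c^2$ by $2uv$. ∎

#### F.2 Comparison of the Candidates

Let $M$ be a median. Let $Z,A,B_1,B_2$ be independent uniform draws from the sample, and put $W=B_1\wedge B_2$. In what follows, entropies and mutual informations are computed for fixed partitions and then averaged over these draws. In particular, $H(A)=H(Z)$ and $F^*=H(M\mid Z)+H(A\mid M)$. Put
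$$h_1=H(A\mid B_1),\qquad h_2=H(A\mid W).$$
Let $v_1,v_2,v_3$ be the expected values of $F$ for a random candidate of each kind. The expected cost of the output is at most any convex combination of these numbers.

**1.** By symmetry and the chain rule,
$$v_1=2h_1,\qquad v_2=H(W\mid Z)+H(Z\mid W)=h_1+2h_2. \tag{11}$$
Moreover,
$$h_1+H(M\mid W)=H(M,B_2\mid B_1)\le H(M\mid B_1)+H(B_2\mid M)=F^*. \tag{12}$$
In particular, $h_2\le h_1\le F^*$.

**2.** For each triple, define a random label $Y^*$ by
$$p^*(c\mid x)=\mathbb P\big(A=c\ \big|\ W=W(x),\,M=M(x)\big).$$
Then $(Y^*,W,M)$ has the same law as $(A,W,M)$, so $Y^*$ is feasible for (3). It satisfies
$$H(Y^*\mid Z)\le H(M\mid Z)+H(Y^*\mid M)=F^*.$$
By (12), it also satisfies
$$H(Y^*\mid X)=H(A\mid W,M)\ge h_2-H(M\mid W)\ge h_1+h_2-F^*.$$
The objective of (3) is the difference of these two entropies. Hence the optimal label $Y$ obeys
$$I(Y;X\mid Z)\le2F^*-h_1-h_2. \tag{13}$$
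The constraint in (3) further gives
$$H(Y\mid X)\le H(Y\mid W)=h_2,\qquad H(Y)=H(A)=H(Z). \tag{14}$$

**3.** Realize $Y$ as $C_G(X)$. By (14), $H(Z\mid Y)=H(Y\mid Z)$. Therefore
$$v_3=H(Y\mid Z,G)+H(Z\mid Y,G)\le2H(Y\mid Z)-I(Y;G\mid Z).$$
Apply Lemma 3 with $X$ conditioned on each cluster of $Z$, and average. We obtain
$$v_3\le2H(Y\mid Z)-\beta H(Y\mid X)+\Lambda(\beta)\min\Big\{1,\frac{H(Y\mid Z)}{\log4}\Big\}.$$
Substitute $H(Y\mid Z)=I(Y;X\mid Z)+H(Y\mid X)$. The right side is increasing in both summands, so (13) and (14) yield
$$v_3\le2(2F^*-h_1)-\beta h_2+\Lambda(\beta)\min\Big\{1,\frac{2F^*-h_1}{\log4}\Big\}. \tag{15}$$

**4.** Take $\beta=1/3$. Since $\Lambda(1/3)=0.11074\ldots<0.08\log4$, inequality (15) gives
$$v_3\le2.08\,(2F^*-h_1)-h_2/3.$$
By (11), the terms in $h_1$ and $h_2$ cancel in the combination
$$\frac{287v_1+50v_2+300v_3}{637}\le\frac{96}{49}F^*\le1.9592\,F^*.$$

**5.** Take $\beta=1-1/(2+F^*)$. Then $(1-\beta)h_2\le1$. Since $\Gamma(u)\le1/u$ on $(0,1]$, we also have $\Lambda(\beta)\le\log(2+F^*)$. Now (11) and (15) give
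$$\frac{3v_1+2v_2+4v_3}{9}\le\frac{16}9F^*+\frac49\big(1+\log(2+F^*)\big).$$

If $F^*=0$, a sample partition is already optimal. Otherwise $F^*\ge(\log2)/(nm)$, and the slack in the constants of Theorem 5 absorbs the numerical errors. ∎

## References

- N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM* 55, 2008.
- P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.
- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.
- F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109, 2026.
- P. Bonizzoni, G. Della Vedova, R. Dondi, T. Jiang. On the approximation of correlation clustering and consensus clustering. *J. Comput. Syst. Sci.* 74, 2008.
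- N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
- J. Cardinal, S. Fiorini, G. Joret. Minimum entropy orientations. *Oper. Res. Lett.* 36, 2008.
- Y. Chaumeny, J. van der Molen Moris, A. C. Davison, P. D. W. Kirk. Bayesian nonparametric mixture inconsistency for the number of components: how worried should we be in practice? arXiv:2207.14717, 2022.
- F. Cicalese, E. Laber, L. Murtinho. New results on information theoretic clustering. *ICML*, 2019.
- T. Coleman, A. Wirth. A polynomial time approximation scheme for k-consensus clustering. *SODA*, 2010.
- D. B. Dahl, D. J. Johnson, P. Müller. Search algorithms and loss functions for Bayesian clustering. *J. Comput. Graph. Statist.* 31, 2022.
- E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.* 23, 1994.
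- I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory Comput.* 2, 2006.
- P. Harremoës, F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inf. Theory* 47, 2001.
- B. J. Jain. Condorcet's jury theorem for consensus clustering and its implications for diversity. arXiv preprint, 2016.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 2002.
- M. Křivánek, J. Morávek. NP-hard problems in hierarchical-tree clustering. *Acta Inform.* 23, 1986.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
- M. Meilă. Comparing clusterings: an information based distance. *J. Multivariate Anal.* 98, 2007.
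- R. Rastelli, N. Friel. Optimal Bayesian estimators for latent variable cluster models. *Stat. Comput.* 28, 2018.
- D. Strouse, D. J. Schwab. The deterministic information bottleneck. *Neural Comput.* 29, 2017.
- A. Topchy, M. Law, A. K. Jain, A. Fred. Analysis of consensus partition in cluster ensemble. *ICDM*, 2004.
- S. Vega-Pons, J. Ruiz-Shulcloper. A survey of clustering ensemble algorithms. *Int. J. Pattern Recognit. Artif. Intell.* 25, 2011.
- S. Wade, Z. Ghahramani. Bayesian cluster analysis: point estimation and credible balls. *Bayesian Anal.* 13, 2018.
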